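# Asymptotically efficient prediction when the regression function cannot be estimated

Claude

*Autonomous unpublished manuscript*

Titre : Prédiction asymptotiquement efficace lorsque la fonction de régression n'est pas estimable

**Abstract:** A stationary Markov process is observed on $[0,T]$, and a function of its state at time $T+h$ is to be predicted. No parametric model is assumed, and the state space carries a measure but no metric. The main hypothesis is that the transition densities are $O(t^{-\nu/2})$ as $t\to0$.

For $\nu<4$ we construct a predictor, based on the self-intersections of the path, whose quadratic error is uniformly $O(1/T)$. For $\nu\ge4$ no predictor is uniformly consistent. The corresponding threshold for estimating the regression function is $\nu=2$. Thus for $2\le\nu<4$ one can predict at the parametric rate, although the regression function has no uniformly consistent estimator.

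When the process has a carré du champ, we find the limit in distribution of the predictor and prove that it attains a local asymptotic minimax bound valid for all predictors.

**Keywords:** prediction, regression, asymptotic efficiency, Markov process, intersection local time

**AMS subject classifications:** 62M20, 62G20, 62M05, 60J55

## 1. Introduction

Let $(X_t)$ be a stationary Markov process with marginal distribution $\mu$, observed for $0\le t\le T$. Given a function $f$ and a horizon $h>0$, we wish to forecast $f(X_{T+h})$. If the law of the process were known we would use $r(X_T)$, where $r(x)=\mathrm E[f(X_h)\mid X_0=x]$ is the regression function. A predictor $\tilde f$ is judged by its quadratic error of prediction (QEP), and an estimator $\tilde r$ by its quadratic error with respect to the regression function (QER):
$$R_T(\tilde f)=\mathrm E\big(\tilde f-r(X_T)\big)^2,\qquad \rho_T(\tilde r)=\int \mathrm E\big(\tilde r(x)-r(x)\big)^2\mu(dx).$$

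Bosq and Onzon [5] showed that these two risks are asymptotically equivalent for plug-in predictors in regular, mixing, parametric models, and deduced a notion of asymptotic efficiency for predictors. Onzon [20] extended this to locally asymptotically normal families. Efficient predictors are also known for autoregressions with unknown innovation law [18].

Without a parametric model, the rate $1/T$ can still be reached in continuous time under conditions of Castellana–Leadbetter type (see [6], [3], [2]). These conditions are tied to the existence of a local time [4], and for elliptic diffusions they hold only in dimension one. In higher dimensions, parametric rates are known for certain functionals of diffusions with regular coefficients [19] and for value functions in a finite-dimensional approximation [17]. These works rely on the geometry of the state space. For finite chains, [13] shows that prediction can succeed when slow mixing prevents estimation.

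In this article we ask what remains of the theory when there is neither a parametric model nor a geometry. The following heuristic suggests that the two risks may then separate, even under very fast mixing.

Suppose that a slowly varying regime selects one of several disjoint sets of $M$ labels, and that the state is redrawn from this set $w$ times per unit of time. The sets are unknown. To estimate $r$ one must have seen most labels, which requires $wT\gtrsim M$. To recognize the current regime, it suffices that the last $\delta$ units of time share some labels with the past, which requires only $w^2\delta T\gtrsim M$. A bound $t^{-\nu/2}$ on the transition densities means $M\lesssim w^{\nu/2}$. As $w\to\infty$, the first condition fails beyond $\nu=2$ and the second beyond $\nu=4$.

We prove that these are the true thresholds. Over the class of Markov processes defined by Assumption 2.1, the minimax risks have the following orders (Proposition 3.1).

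| | $1\le\nu<2$ | $2\le\nu<4$ | $\nu\ge4$ |
|---|---|---|---|
| QER | $1/T$ | $1$ | $1$ |
| QEP | $1/T$ | $1/T$ | $1$ |

In section 2 we construct a predictor $\hat f_T$, which does not depend on $\nu$, and prove that $R_T(\hat f_T)\le C/T$ whenever $\nu<4$. It builds artificial futures by passing from one part of the observed path to another where they intersect. Reusing pieces of trajectories goes back to the method of analogues [16] and is familiar in reinforcement learning [12]. The benefit of trajectory crossings is quantified for fixed finite chains in [7]. The number four is the critical dimension for intersections of Brownian paths [10].

In section 3 we prove the other entries of the table. In section 4, assuming a carré du champ, we show that
$$\sqrt T\big(\hat f_T-r(X_T)\big)\xrightarrow{d}\sum_{j\ge1}U_jV_j,\qquad TR_T(\hat f_T)\to\sigma^2=\sum_{j\ge1}\mathrm EU_j^2<\infty,$$
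where the $V_j$ are independent standard normal variables, independent of $(U_j)$. This is an infinite-dimensional form of the limit $UV$ found in [5]. Finally, $\sigma^2$ is the local asymptotic minimax risk among all predictors in the model of all stationary Markov processes, and $\hat f_T$ attains it (Proposition 4.2).

## 2. Parametric rate for the QEP

### 2.1. Model

Let $(E,\mathscr B,m)$ be a standard Borel probability space. The process $(X_t)$ takes its values in $E$ and is jointly measurable, stationary and Markov. Its transition probabilities are $p_t(x,y)\mu(dy)$ and its semigroup is $(P_t)$, so that $r=P_hf$. The statistician knows only $m$, $f$ and $h$.

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and the corresponding operator norm, and $\|\cdot\|_j$ for the $L^j$ norm of a random variable. Inequalities between functions hold almost everywhere. The energy of a function $g$ is
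$$\mathscr E(g)=\sup_{s>0}\frac{\mathrm E(g(X_s)-g(X_0))^2}{s}=\sup_{s>0}\frac{2\langle g,g-P_sg\rangle}{s}.$$

**Assumption 2.1.** *There are constants $\nu>0$ and $K\ge2$ such that:*

1. *the density $\lambda=d\mu/dm$ exists and $K^{-1}\le\lambda\le K$;*
2. *$p_t\le Kt^{-\nu/2}$ for $0<t\le1$, and $p_1\ge K^{-1}$;*
3. *$\|P_{t+s}-P_t\|\le Ks/t$ for $0<t\le1$ and $s>0$;*
4. *$|f|\le1$ and $\mathscr E(P_tf)\le K$ for $t\ge0$.*

**Remark 2.1.** Condition 3 says that the semigroup is analytic. For a reversible process it follows from the spectral theorem. In that case $\mathscr E$ is twice the Dirichlet form, and the energy bound in condition 4 need only be checked at $t=0$.

**Example 2.1.** *Diffusions and jump processes*

Take $f$ of finite energy with $|f|\le1$. The assumption holds with $\nu=d$ for the diffusion with generator $(2\lambda)^{-1}\operatorname{div}(\lambda a\nabla)$ on the $d$-dimensional torus, where $a$ is measurable, symmetric, bounded and uniformly elliptic (see [9]). It holds with $\nu=2d/\alpha$ for a symmetric jump process on $[0,1]^d$ whose jump kernel is comparable to $|x-y|^{-d-\alpha}$, $0<\alpha<2$ (see [8]). Finite chains are also covered, and for given $\nu$ and $K$ our bounds do not depend on the number of states. The Ornstein–Uhlenbeck process on the whole line is not covered, since its densities $p_t$ are unbounded.

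In this section $\nu<4$, and $c,C$ denote positive constants depending only on $\nu,K,h$. We record some consequences of the assumption. Doeblin's argument gives
$$|p_t-1|\le Ce^{-ct},\qquad t\ge1.\tag{1}$$
Condition 3 bounds the energies of $P_tg$ and $P_t^*g$ by $2K\|g\|^2/(t\wedge1)$. Since $p_t$ integrates to one in each variable, and $p_t(\cdot,y)=P_{t/2}\,p_{t/2}(\cdot,y)$, we obtain
$$\|p_t(\cdot,y)\|\le C(t\wedge1)^{-\nu/4},\qquad \mathscr E(p_t(\cdot,y))\le C(t\wedge1)^{-3},\tag{2}$$
and likewise for $p_t(y,\cdot)$. The conditional expectation being a projection,
$$\mathrm E\big(g(X_s)-P_sg(X_0)\big)^2\le s\,\mathscr E(g).\tag{3}$$

Finally, measurability and stationarity make $t\mapsto g(X_t)$ continuous in $L^2$. Hence $(P_t)$ is strongly continuous, and occupation times over an interval are almost surely functions of the variables $X_t$ in that interval.

### 2.2. Intersections of paths

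A *window* is a piece of path $\omega=(\omega_s,0\le s\le\delta)$, where $\delta\le1$. Its stationary law is denoted by $Q$ and its normalized occupation measure by $\kappa_\omega(A)=\delta^{-1}\int_0^\delta 1_A(\omega_s)ds$.

Fix nested finite partitions $\mathscr A_q$ generating $\mathscr B$, and discard their null cells. Put
$$\ell_q(\omega,\omega')=\sum_{A\in\mathscr A_q}\frac{\kappa_\omega(A)\kappa_{\omega'}(A)}{m(A)},\qquad \ell=\lim_{q\to\infty}\ell_q,$$
with $\ell=0$ if there is no finite limit. This is a normalized intersection local time (compare [11]), and it is a statistic. If a piece of path $b$ is tiled by consecutive windows $\omega'$, we write $S(\omega,b)=\delta\sum_{\omega'}\ell(\omega,\omega')$.

**Lemma 2.1.** *Let $X,X'$ be independent copies of the process, and let $\omega,\omega'$ be windows of $X,X'$ respectively.*

1. *$\ell_q(\omega,\omega')$ converges almost surely and in every $L^j$. If $b$ is a piece of $X'$ of length $\Lambda\ge1$, then $\|S(\omega,b)\|_j\le C_j\delta^{-\nu/4}\Lambda$.*
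2. *If $F\ge0$ is a function of $X$ and the measure $\mathrm E[F\kappa_\omega]$ has $m$-density $\varphi$, then $\mathrm E[F\ell(\omega,\omega')\mid X']=\kappa_{\omega'}(\varphi)$.*
3. *For bounded $g$ and $a,a'\in[0,\delta]$,*
$$\mathrm E\big[\ell(\omega,\omega')(g(\omega_a)-g(\omega'_{a'}))^2\big]\le C\sup_{s\le\delta}\mathrm E(g(X_s)-g(X_0))^2\le C\delta\,\mathscr E(g).$$

*Proof.* Let $\Pi_q$ be the projection of $L^2(m)$ on the $\mathscr A_q$-measurable functions, with kernel $\Pi_q(x,y)$. Then $\ell_q=\delta^{-2}\iint\Pi_q(\omega_s,\omega'_t)\,ds\,dt$.

For $q<q'$ put $\Delta=\Pi_{q'}-\Pi_q$. If $(\varphi_i)$ is an orthonormal basis of the range of $\Delta$, independence gives
$$\mathrm E(\ell_{q'}-\ell_q)^2=\sum_{i,j}\big(\mathrm E[\kappa_\omega(\varphi_i)\kappa_\omega(\varphi_j)]\big)^2.$$
Hence, with Hilbert–Schmidt norms on $L^2(m)$,
$$\|\ell_{q'}-\ell_q\|_2\le\frac2\delta\int_0^\delta\|\Delta\lambda P_t\Delta\|_{HS}\,dt.$$

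The quantity $F_t=\|\Delta\lambda P_{t/2}\|_{HS}^2+\|P_{t/2}\Delta\|_{HS}^2$ is additive in the interval $(q,q']$ and is at most $Ct^{-\nu/2}$. Choose $\theta\in(1/2,1]$ with $\theta\nu<2$. The integrand above is at most $C\min(F_t,F_t^{1/2})\le CF_t^\theta$. Apply Jensen's inequality to $t^{\nu/2}F_t$ and the finite measure $t^{-\theta\nu/2}dt$. We obtain a summable nonnegative sequence $(v_i)$ such that
$$\mathrm E(\ell_{q'}-\ell_q)^2\le\Big(\sum_{q<i\le q'}v_i\Big)^{2\theta}.$$
Since $2\theta>1$, the maximal inequality [1, Theorem 12.2] gives
$$\mathrm P\Big(\sup_{q'>q}|\ell_{q'}-\ell_q|>\varepsilon\Big)\le C\varepsilon^{-2}\Big(\sum_{i>q}v_i\Big)^{2\theta}.$$
This proves almost sure convergence.

Let $\phi_a$ be the $m^{\otimes j}$-density of $\int_{[0,a]^j}\mathrm P((X_{t_1},\dots,X_{t_j})\in\cdot)\,dt$. Ordering the times and using (2), we find
$$\|\phi_a\|_{L^2(m^{\otimes j})}\le C_j\,a\,(a^{1-\nu/4}+a)^{j-1}.$$
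The $j$-th moment of $\int_0^\delta\!\int_0^\Lambda\Pi_q(X_s,X'_t)\,dt\,ds$ is $\langle\phi_\delta,\Pi_q^{\otimes j}\phi_\Lambda\rangle\le C_j(\delta^{1-\nu/4}\Lambda)^j$, uniformly in $q$. This completes part 1.

For bounded $F$ we have $\mathrm E[F\ell_q\mid X']=\kappa_{\omega'}(\Pi_q\varphi)$. Letting $q\to\infty$ in $L^1$, and then using monotone convergence in $F$, gives part 2.

For part 3, insert $g(\omega_s)$ and $g(\omega'_t)$ inside the double integral defining $\ell_q$. The two increments along a single path give the stated bound, because $\int\Pi_q(x,y)\mu(dy)\le K$. The remaining term is bounded by a multiple of
$$\iint\Pi_q(x,y)(g(x)-g(y))^2m(dx)m(dy)=2\|g-\Pi_qg\|^2_{L^2(m)},$$
which tends to zero. □

In particular,
$$D(\omega):=\int\ell(\omega,\omega')Q(d\omega')=\kappa_\omega(\lambda)\in[K^{-1},K],\qquad e(\omega'):=\int\frac{\ell(\omega,\omega')}{D(\omega)}Q(d\omega)\le K^2.$$

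### 2.3. The predictor

Put
$$n=\lceil(\log_2T)^{1/3}\rceil+1,\quad k=2n-1,\quad \delta=\frac hn2^{-n^3},\quad \eta=2^{-n^2},\quad \Lambda=hn^5.$$
We divide the horizon at the points $s_0=0$ and
$$s_j=\frac hn2^{-(n-j)^3}\quad(1\le j\le n),\qquad s_j=(j-n+1)\frac hn\quad(n\le j\le k).$$
The steps $\tau_j=s_j-s_{j-1}$ are multiples of $\delta$ and are at least $2\delta$. By convention $\tau_0=\delta$.

Cut $[0,T-\delta]$ into *blocks* of length $\Lambda+h$, each followed by a gap of length $n^4$. Group them into $k+1$ *folds*, numbered $0,\dots,k$, of $B$ blocks each, with $B$ as large as possible. If $T$ is too small for this, put $\hat f_T=0$.

The sampling times of a block starting at $a$ are $a+\delta,a+2\delta,\dots,a+\Lambda$. Let $\mathscr T_j$ be the set of the $N=B\Lambda/\delta$ sampling times of fold $j$. Let $\omega(t)$ be the observed window ending at time $t$.

Fold $0$ gives the estimate $\hat D(\omega)=N^{-1}\sum_{t\in\mathscr T_0}\ell(\omega,\omega(t))$. For $j\ge1$, define nonnegative weights $w^j_t(\omega)$, $t\in\mathscr T_j$, by their partial sums:
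$$\sum_{t'\le t}w^j_{t'}(\omega)=\min\Big(1,\ \frac{\sum_{t'\le t}\ell(\omega,\omega(t'))}{(1-\eta)N\hat D(\omega)}\Big).\tag{4}$$
Here $t'$ runs over $\mathscr T_j$, and the weights are zero if $\hat D(\omega)=0$.

Let $\alpha_0$ be the unit mass at $\omega(T)$. Define successively
$$W^j_t=\int w^j_t(\omega)\,\alpha_{j-1}(d\omega),\qquad \alpha_j=\sum_{t\in\mathscr T_j}W^j_t\,\epsilon_{\omega(t+\tau_j)},$$
where $\epsilon$ denotes a unit mass. Thus stage $j$ replaces each current window by windows of fold $j$ that intersect it, and then follows the observed path for a time $\tau_j$. Each $\alpha_j$ has mass at most one. We write $\alpha_j(g)=\int g(\omega_\delta)\alpha_j(d\omega)$.

**Definition 2.1.** The predictor $\hat f_T$ is the average of $\alpha_k(f)$ over the $k$ cyclic permutations of the folds $1,\dots,k$.

**Remark 2.2.** The cap in (4) normalizes the weights without using the future of the path, which preserves a martingale structure. A similar quota is used for finite chains in [23]. Exchanging the roles of subsamples is the device of [21]. We make no claim about practical performance at moderate $T$.

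### 2.4. Lemmas on the weights

We take $T$ large. Note that $\log T\asymp n^3$, that $N\delta\sim T/k$, and that
$$e^{-Cn^2}\le T\delta\le C2^{-n^2},\qquad \tau_j/\tau_{j-1}\le e^{Cn^2}=T^{o(1)}.\tag{5}$$
Fix $\beta=3/4+\nu/16$, so that $1/2+\nu/8<\beta<1$, and put $H=\delta^{1-2\beta}$. Then
$$\delta^{-\nu/4}\Lambda/H\le T^{-c},\qquad H/(N\delta)\le T^{-c}.\tag{6}$$
The definition of the steps gives
$$\tau_j\tau_{j-1}^{-\beta}\le Cn^{\beta-1}e^{-c(n-j)^3}\quad(j\le n),\qquad \tau_j\tau_{j-1}^{-\beta}\le C\quad(j>n).\tag{7}$$

By (1), the joint law of the blocks and $\omega(T)$ has density $1+O(Te^{-cn^4})=1+o(1)$ with respect to the product of their laws. Expectations of nonnegative variables therefore change only by a factor $1+o(1)$ under this replacement. **We work under the product law.**

The *data up to $t$* consist of $\omega(T)$, the preceding blocks and the current block up to time $t$. Let $\tau\le h$ be a multiple of $\delta$. Suppose that, for each sampling time $t$, the variable $\xi_t$ is a function of the data up to $t+\tau$ and is centered given the data up to $t$. Splitting the sum into $\tau/\delta$ martingales gives
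$$\mathrm E\Big(\sum_t\xi_t\Big)^2\le\frac\tau\delta\sum_t\mathrm E\xi_t^2.\tag{8}$$

**Lemma 2.2.** *There is an event $\mathscr G$ of probability at least $1-T^{-10}$ on which the following holds. If $\omega$ is $\omega(T)$ or one of the windows tiling a block, and fold $j$ does not contain $\omega$, then $S(\omega,b)\le H$ for all blocks $b$ of fold $j$, and*
$$\Big|\frac1N\sum_{t\in\mathscr T_j}\ell(\omega,\omega(t))-D(\omega)\Big|\le\frac\eta3D(\omega).$$

*Proof.* By Lemma 2.1 and (6), $\mathrm E[(1+S^2)1_{S>H}]$ decreases faster than any power of $T$.

Given $\omega$, the sums $\delta\sum_t\ell(\omega,\omega(t))$ over the sampling times of the different blocks are independent, with mean $\Lambda D(\omega)$. Truncate them at $H$. By Markov's inequality, this changes their conditional mean by at most $\eta\Lambda/(6K)$, outside an event whose probability decreases faster than any power of $T$.

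The truncated sums have conditional variance at most $K\Lambda H$. By Bernstein's inequality, their average deviates from its mean by more than $\eta\Lambda/(6K)$ with probability at most $2\exp(-c\eta^2N\delta/H)$. By (6), this too decreases faster than any power of $T$. There are only polynomially many windows and blocks, so a union bound concludes. □

We now modify (4) for the purpose of the proof. We project $\hat D(\omega)$ on the interval $[(1-\eta/3)D(\omega),(1+\eta/3)D(\omega)]$. In the numerator we replace $\ell$ by
$$\tilde\ell(\omega,\omega')=\ell(\omega,\omega')\,1\{S(\omega',b)\le H\},$$
where $b$ is the block containing $\omega$, and $\omega(T)$ counts as a block by itself.

On $\mathscr G$ nothing is changed. Moreover, on $\mathscr G$ the weights sum to one, since $1-\eta/3\ge(1-\eta)(1+\eta/3)$. From now on $w,W,\alpha$ denote the modified quantities. Put
$$\Phi_j(\omega')=\int\frac{\tilde\ell(\omega,\omega')}{D(\omega)}\alpha_{j-1}(d\omega).$$
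The function $\Phi_j$ is independent of fold $j$, the weight $W^j_t$ depends only on the data up to $t$, and
$$NW^j_t\le(1+2\eta)\Phi_j(\omega(t)),\qquad \int\Phi_j\,dQ\le1.\tag{9}$$

**Lemma 2.3.** *Let $a_j$ and $a'_j$ be the $Q$-essential suprema of $\mathrm E\Phi_j(\omega')$ and $\mathrm E\Phi_j(\omega')^2$. Then $a_j\le C^j$ and $a'_j\le C^j\tau_{j-1}^{-2\beta}$. Moreover $\mathrm E\alpha_j\le C^jQ$.*

*Proof.* We have $a_1\le K^2$ and $\Phi_1\le KH/\delta=K\delta^{-2\beta}$, which settles $j=1$. By (9), $\Phi_{j+1}(\omega')\le\sum_bY_b$, where $b$ runs over the blocks of fold $j$ and
$$Y_b=\frac{2K}N\sum_{t\in\mathscr T_j\cap b}\Phi_j(\omega(t))\,\tilde\ell(\omega(t+\tau_j),\omega').$$

Fix $\omega'$. Given $\Phi_j$, the $Y_b$ are independent. By Lemma 2.1, the conditional mean of their sum is at most $2K\kappa_{\omega'}(\varphi)$, where $\varphi$ is the $m$-density of $\mathrm E[\Phi_j(\omega(t))\kappa_{\omega(t+\tau_j)}\mid\Phi_j]$.

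The window $\omega(t+\tau_j)$ begins at least $\tau_j/2$ after $t$. The Markov property and (9) therefore give $\varphi\le C\tau_j^{-\nu/2}\le C\tau_j^{-2\beta}$. Also $\mathrm E\varphi\le Ka_j$. Hence $a_{j+1}\le2K^2a_j$, and the expected square of the conditional mean is at most $C\tau_j^{-2\beta}a_j$.

In each block the values of $\tilde\ell$ sum to at most $H/\delta$. The Cauchy–Schwarz inequality and (6) give
$$\sum_b\mathrm EY_b^2\le\frac{CH}{N^2\delta}\sum_{t\in\mathscr T_j}\mathrm E\big[\Phi_j(\omega(t))^2\ell(\omega(t+\tau_j),\omega')\big]\le CT^{-c}a'_j.\tag{10}$$
Thus $a'_{j+1}\le C\tau_j^{-2\beta}a_j+CT^{-c}a'_j$, and (5) closes the induction. Finally (9) gives $\mathrm E\alpha_j\le2a_jQ$. □

Each stage makes two errors, one when it changes path and one when it follows the new path:
$$J_j(g)=\sum_{t\in\mathscr T_j}W^j_tg(X_t)-\alpha_{j-1}(g),\qquad Z_j(g)=\sum_{t\in\mathscr T_j}W^j_t\big[g(X_{t+\tau_j})-P_{\tau_j}g(X_t)\big].$$
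By telescoping,
$$\alpha_j(g)-P_{s_j}g(X_T)=\sum_{i=1}^j\big[J_i(P_{s_j-s_{i-1}}g)+Z_i(P_{s_j-s_i}g)\big].\tag{11}$$

**Lemma 2.4.** *If $|g|\le1$ and $\mathscr E(g)\le1$, then*
$$\|J_j(g)\|_2\le C^n\sqrt\delta,\qquad \|Z_j(g)\|_2\le C^n\tau_j\tau_{j-1}^{-\beta}\,T^{-1/2}.$$

*Proof.* On $\mathscr G$, Jensen's inequality gives
$$J_j(g)^2\le\frac{2K}N\sum_{t\in\mathscr T_j}\int\ell(\omega,\omega(t))\,(g(X_t)-g(\omega_\delta))^2\,\alpha_{j-1}(d\omega).$$
The measure $\alpha_{j-1}$ is independent of fold $j$. By Lemmas 2.1 and 2.3, the right-hand side has expectation at most $C^n\delta$. Outside $\mathscr G$ we use $|J_j(g)|\le2$.

By (8), (9) and (3), $\mathrm EZ_j(g)^2\le4a'_j\tau_j^2/(N\delta)$. Lemma 2.3 gives the second bound. □

These bounds already give a QEP of order $T^{-1+o(1)}$. To remove the factor $C^n$ we identify the weights. We call stage $j$ *late* if $j>n-\sqrt n$.

**Lemma 2.5.** *For every late stage $j$,*
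$$\frac1N\sum_{t\in\mathscr T_j}\mathrm E\Big(NW^j_t-e(\omega(t))\,p_{s_{j-1}}(X_T,X_t)\Big)^2\le e^{-cn^2}.$$

*Proof.* Put $i=j-1$ and $\tau=\tau_i$. Both $\tau^{-1}$ and $a'_i$ are at most $e^{Cn^{3/2}}=T^{o(1)}$. Let $\omega'$ be an independent window with law $Q$. We first show, by three approximations, that
$$\mathrm E\big(\Phi_j(\omega')-e(\omega')p_{s_i}(X_T,\omega'_\delta)\big)^2\le T^{-c}.\tag{12}$$

First, replacing $\tilde\ell$ by $\ell$ in the definition of $\Phi_j$ changes it by at most $K\delta^{-1}\sum_bS(\omega',b)1_{S(\omega',b)>H}$. This is negligible, as in Lemma 2.2. Given $\omega'$ and the data up to $t$, the variable $\ell(\omega(t+\tau),\omega')/D(\omega(t+\tau))$ has mean $\psi(X_t,\omega')$, where
$$\psi(y,\omega')=\int p_{\tau-\delta}(y,\omega_0)\frac{\ell(\omega,\omega')}{D(\omega)}Q(d\omega)\le C\tau^{-2}.$$
The block sums of $W^i_t\,[\ell/D-\psi]$ are thus martingale differences. By (10) and (9), the sum of their second moments is at most
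$$CT^{-c}a'_i+C\tau^{-4}a'_i/B+T^{-10}.$$
Since $B=T^{1-o(1)}$, we may replace $\Phi_j(\omega')$ by $\sum_tW^i_t\psi(X_t,\omega')$.

Secondly, the Cauchy–Schwarz inequality, Lemma 2.1 and (2) give
$$\int\big(\psi(y,\omega')-e(\omega')p_{\tau-\delta}(y,\omega'_\delta)\big)^2Q(d\omega')\le C\delta\tau^{-3}.$$
Condition 3 gives $\|p_\tau(y,\cdot)-p_{\tau-\delta}(y,\cdot)\|\le C\delta\tau^{-2}$. By Jensen's inequality, (9) and the bound on $a_i$, we may replace $\psi(X_t,\omega')$ by $e(\omega')p_\tau(X_t,\omega'_\delta)$, with mean square error $T^{-1+o(1)}$.

Thirdly, take $g=p_\tau(\cdot,y)$. Then $\sum_tW^i_tg(X_t)=\alpha_{i-1}(g)+J_i(g)$. By (11), Lemma 2.4, (2) and (7), this differs from $P_{s_{i-1}}g(X_T)=p_{s_i}(X_T,y)$ by $T^{-1+o(1)}$ in mean square, uniformly in $y$. This proves (12).

It remains to account for the cap in (4). Write $\Phi=\Phi_j(\omega(t))$, and put
$$v_t=e(\omega(t))p_{s_i}(X_T,X_t),\qquad x_t=(1+2\eta)\Phi-NW^j_t.$$
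By (9), $0\le x_t\le2\Phi$, and
$$\frac1N\sum_t\mathrm Ex_t\le1+2\eta-\mathrm P(\mathscr G)\le3\eta.$$
From $x_t\le2|\Phi-v_t|+2v_t$ we get $x_t^2\le4(\Phi-v_t)^2+4x_tv_t$. Since $v_t\le e^{Cn^{3/2}}$, it follows that $N^{-1}\sum_t\mathrm Ex_t^2\le e^{-cn^2}$. We conclude with $NW^j_t-v_t=(\Phi-v_t)+2\eta\Phi-x_t$. □

### 2.5. Bound on the QEP

Write $u_s=P_{h-s}f$. For a late stage $j$ put
$$G_j=\frac1{kN}\sum_{t\in\mathscr T_1\cup\dots\cup\mathscr T_k}e(\omega(t))\,p_{s_{j-1}}(X_T,X_t)\,\big[u_{s_j}(X_{t+\tau_j})-u_{s_{j-1}}(X_t)\big].$$

**Proposition 2.1.** *Under Assumption 2.1 with $\nu<4$,*
$$R_T(\hat f_T)\le C/T,\qquad T\ge2,$$
*where $C$ depends only on $\nu,K,h$. Moreover*
$$\Big\|\hat f_T-r(X_T)-\sum_{j=n+1}^kG_j\Big\|_2=o(T^{-1/2}).\tag{13}$$

*Proof.* The modification of the weights costs $O(T^{-10})$ in mean square. Apply (11) with $j=k$ and $g=f$. By Lemma 2.4 and (5), the terms $J_i$ have total norm at most $C^n\sqrt\delta=o(T^{-1/2})$. By (7), the terms $Z_i$ of the stages that are not late have total norm at most $C^ne^{-cn^{3/2}}T^{-1/2}=o(T^{-1/2})$.

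In a late stage, replace $NW^j_t$ by its approximation from Lemma 2.5. By (8) and $|u_s|\le1$, the mean square error is at most $Ce^{-cn^2}/(N\delta)$. The sum of these errors is again $o(T^{-1/2})$ in norm.

Under the cyclic permutations, each fold serves exactly once at each stage. Averaging therefore gives $\hat f_T-r(X_T)=\sum_{j\text{ late}}G_j+o(T^{-1/2})$ in $L^2$.

Apply (8) to $G_j$, integrate first over $X_T$ using (2), and then use (3). Since $kN\delta\sim T$,
$$\|G_j\|_2\le C\tau_js_{j-1}^{-\beta}\,T^{-1/2}.\tag{14}$$
By (7), the late stages with $j\le n$ contribute $O(n^{\beta-1}T^{-1/2})$. This proves (13). Finally $\sum_{j>n}\tau_js_{j-1}^{-\beta}\le\int_0^hs^{-\beta}ds$, which gives the bound for large $T$. For bounded $T$ it follows from $|\hat f_T|\le1$. □

## 3. Risk comparison

### 3.1. A family of processes with unknown labels

Let $\zeta$ be the stationary chain on $\{0,1,2\}$ which jumps between $0$ and $1$ at rate $1$, and between $0$ and $2$ at rate $2$, in both directions. Put $v_i(t)=\mathrm P(\zeta_t=0\mid\zeta_0=i)$. The nonzero eigenvalues of the generator are $-3\pm\sqrt3$. The function $v_2-v_1$ is a combination of the two corresponding exponentials, and it vanishes at $0$ with derivative $1$. Hence $v_2(h)\ne v_1(h)$.

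Let $z\ge3$ be an integer and $F=(\mathbb Z/z\mathbb Z)^d$. Let $Y$ be the stationary simple random walk on $F$ whose coordinates each jump at rate $z^2$. Let $\Theta$ be a stationary Brownian motion on $\mathbb R/\mathbb Z$ with variance $z^2$ per unit of time. The three processes are independent.

For a permutation $\pi$ of $\{0,1,2\}\times F$ which fixes each point of $\{0\}\times F$, put
$$X^\pi_t=(\pi(\zeta_t,Y_t),\Theta_t).$$
We identify the state space, under its uniform measure, with $[0,1)$, so that $\{\zeta_t=0\}$ corresponds to $[0,1/3)$. With $f=1_{[0,1/3)}$ we have $r(X^\pi_t)=v_{\zeta_t}(h)$.

**Lemma 3.1.** *For $d\in\{2,4\}$, the process $X^\pi$ satisfies Assumption 2.1 with $\nu=d$ and an absolute constant $K$. Let $Y'$ be an independent copy of $Y$. For fixed $T$, as $z\to\infty$:*

1. *if $d=2$, then $\mathrm P(Y'_0\in Y[0,T])\to0$;*
2. *if $d=4$, then $\mathrm P(Y'[0,T]\cap Y[0,T]\ne\emptyset)\to0$.*

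*Proof.* Let $q_t$ be the density of $Y_t-Y_0$ with respect to the uniform law. For one coordinate, the decay rates $z^2(1-\cos(2\pi i/z))$, $|i|\le z/2$, lie between $8i^2$ and $20i^2$. Hence $q_1$ is bounded below and
$$\max q_t=q_t(0)\asymp\min(z^d,t^{-d/2}),\qquad t\le1.$$
The transition density of $\Theta$ is at most $C(1+z^{-1}t^{-1/2})$ and is bounded below at time one. This gives condition 2. The other conditions follow from reversibility, since $f(X^\pi_t)$ depends on $\zeta_t$ only.

For $d=2$, the variable $z^2\int_0^{T+1}1\{Y_t=Y'_0\}dt$ has mean $T+1$. By the strong Markov property, this mean is at least $\mathrm P(Y'_0\in Y[0,T])\int_0^1q_t(0)dt$. The integral is of order $\log z$.

For $d=4$ we use a standard two-parameter argument (see [15]). Put
$$I=z^4\iint_{[0,T+1]^2}1\{Y_s=Y'_t\}\,ds\,dt,\qquad \gamma=\iint_{[0,1]^2}q_{s+t}(0)\,ds\,dt\asymp\log z.$$
The moment $\mathrm EI^2$ is the integral of $q_{|s-s'|+|t-t'|}(0)$ over $[0,T+1]^4$. Since $q_t(0)$ decreases, $\mathrm EI^2\le C_T\gamma$.

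Let $I_{s,t}$ be the conditional expectation of $I$ given $Y$ up to $s$ and $Y'$ up to $t$. For $s,t\le T$, we have $I_{s,t}\ge\gamma$ on $\{Y_s=Y'_t\}$. Cairoli's inequality for two independent filtrations gives $\mathrm E\sup I_{s,t}^2\le16\,\mathrm EI^2$, the supremum being over rational $s,t$. The probability of an intersection is thus at most $16C_T/\gamma$. □

### 3.2. Minimax QER and QEP

Take $E=[0,1)$ with Lebesgue measure and $f=1_{[0,1/3)}$. Let $R_T^*=\inf_{\tilde f}\sup R_T(\tilde f)$ and $\rho_T^*=\inf_{\tilde r}\sup\rho_T(\tilde r)$. The suprema are over all processes satisfying Assumption 2.1 with given $\nu$ and $K$.

**Proposition 3.1.** *Let $K$ exceed a suitable absolute constant. For $T\ge2$, with constants depending only on $\nu,K,h$:*

1. *if $1\le\nu<2$, then $\rho_T^*\asymp R_T^*\asymp1/T$;*
2. *if $2\le\nu<4$, then $\rho_T^*\asymp1$ and $R_T^*\asymp1/T$;*
3. *if $\nu\ge4$, then $\rho_T^*\asymp R_T^*\asymp1$.*

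*Proof.* Both minimax risks are at most one, and both are nondecreasing in $\nu$. Proposition 2.1 bounds $R_T^*$ for $\nu<4$. Four statements remain.

*Upper bound on the QER for $\nu<2$.* This is the local time argument of [3] and [4]. We may assume $T\ge2h$. If $A\in\mathscr A_q$ contains $x$, put
$$N_q(x)=\frac1{(T-h)\mu(A)}\int_0^{T-h}1_A(X_t)f(X_{t+h})\,dt.$$
Define $D_q(x)$ likewise with $f$ replaced by $1$. The ratio $\tilde r_q=N_q/D_q$, with $0/0=0$, is a statistic, and $|\tilde r_q-N_q|\le|D_q-1|$.

The autocovariance at lag $t$ of the process $1_A(X_s)f(X_{s+h})/\mu(A)$ is bounded in absolute value by $1+\sup p_t$, and by $\sup|p_{t-h}-1|$ for $t>h+1$. These bounds are integrable because $\nu<2$. Hence $N_q(x)$ and $D_q(x)$ have variance at most $C/T$.

For each path, $N_q$ and $D_q$ are $L^1(\mu)$-bounded martingales in $q$, so they converge almost everywhere. Their means converge to $r$ and $1$. Fatou's lemma gives $\rho_T(\limsup_q\tilde r_q)\le C/T$.

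*Lower bound $c/T$ for $\nu=1$.* Compare $(\zeta,\Theta)$ with the same process in which the rates of $\zeta$ are multiplied by $1+T^{-1/2}$. Since $v_0'<0$, the two regression functions differ by at least $cT^{-1/2}$ on $\{\zeta=0\}$, which has probability $1/3$. The log-likelihood ratio has bounded mean and variance. So the likelihood ratio exceeds a fixed positive constant with probability at least $5/6$. For either risk, the sum of the risks at the two processes is therefore at least $c/T$.

*Lower bound on the QER for $\nu=2$.* Take $d=2$ and draw $\pi$ uniformly. The QER is the error at a test point $(\pi(\zeta',Y'),\Theta')$, where $(\zeta',Y',\Theta')$ is uniform and independent of everything else.

Consider the event $\{\zeta'\ne0,\ Y'\notin Y[0,T]\}$. On it, replace $\zeta'$ by $3-\zeta'$, and compose $\pi$ on the right with the transposition of $(1,Y')$ and $(2,Y')$. This preserves the probability, the observed path and the test point, but exchanges the target values $v_1(h)$ and $v_2(h)$. The Bayes risk is thus at least $(v_1(h)-v_2(h))^2/4$ times the probability of the event. By Lemma 3.1 that probability tends to $2/3$ as $z\to\infty$.

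*Lower bound on the QEP for $\nu=4$.* Take $d=4$ and draw $\pi$ uniformly. For $i\in\{1,2\}$, let $\Omega_i$ be the event that:

- $Y[T-1,T]$ and $Y[0,T-2]$ are disjoint;
- $\zeta=0$ on $[T-2,T-1]$;
- $\zeta$ makes exactly one jump in $(T-1,T]$, and it leads to $i$.

The two pieces of $Y$ have a bounded density with respect to independent pieces. By Lemma 3.1, $\mathrm P(\Omega_1)\ge c$ for $z$ large, with $c$ independent of $T$.

Map $\Omega_1$ onto $\Omega_2$ as follows. Change the destination of the last jump, and compose $\pi$ on the right with the transpositions of $(1,y)$ and $(2,y)$ for all $y\in Y[T-1,T]$. The observed path is unchanged. The probability density is multiplied by $2e^{-u}\ge1/2$, where $u\le1$ is the time since the jump. Every predictor thus has Bayes risk at least
$$\mathrm E\Big[1_{\Omega_1}\big((\tilde f-v_1(h))^2+\tfrac12(\tilde f-v_2(h))^2\big)\Big]\ge\tfrac13\,\mathrm P(\Omega_1)\,(v_1(h)-v_2(h))^2.\qquad\square$$

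**Remark 3.1.** If $\tilde r$ is computed from the path up to time $T-1$, then the QEP of $\tilde r(X_T)$ is at least $1/K$ times the QER of $\tilde r$, because $p_1\ge1/K$. For $2\le\nu<4$, no such plug-in predictor is uniformly consistent. Separating estimation from prediction in time, which costs nothing asymptotically in [5], is therefore impossible here.

## 4. Limit in distribution and asymptotic efficiency

### 4.1. Assumption and lemma

We fix a process satisfying Assumption 2.1 with $\nu<4$, and constants may now depend on it. Let $L$ be its generator on $L^2(\mu)$. For bounded $u$ in the domain of $L$, let $M^u$ be the càdlàg version of the martingale $u(X_t)-u(X_0)-\int_0^tLu(X_s)ds$. We assume that there is a carré du champ.

**Assumption 4.1.** *Each $M^u$ has predictable quadratic variation $\int_0^t\Gamma(u)(X_s)ds$, for some $\Gamma(u)\in L^1(\mu)$.*

For bounded $g$ write $g\bullet M^u=\int g(X_s)dM^u_s$, using a predictable version of the integrand. Let $\mathscr M_0$ be the linear span of the martingales $g\bullet M^u$ for which $g^2\Gamma(u)$ is also bounded. Let $\mathscr M$ be its closure for the norm $|M|^2=\mathrm EM_1^2$.

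This is a separable Hilbert space, and by truncation it contains every $g\bullet M^u$. The bracket of two elements has the form $\int\gamma(M,M')(X_s)ds$, where $\gamma$ is a continuous bilinear map into $L^1(\mu)$.

Each $M\in\mathscr M_0$ is the score of a family of stationary Markov processes (compare [14]). Indeed, $M$ has bounded jumps and $\gamma(M,M)$ is bounded. For small $\theta$, the stochastic exponential $Z$ of $\theta M$ is therefore a positive multiplicative martingale. It defines a Markov semigroup $g\mapsto\mathrm E[Z_tg(X_t)\mid X_0]$. The isometry formula and Gronwall's lemma give
$$\mathrm E[(Z_t-1)^2\mid X_0]\le C_t\theta^2,\qquad \mathrm E[(Z_t-1-\theta M_t)^2\mid X_0]\le C_t\theta^4.$$

At time one, the action of the new semigroup on densities is thus within $O(\theta)$ of that of $P_1$, in operator norm on $L^1(\mu)$. Since $p_1\ge1/K$, it is a strict contraction on probability densities. Its unique fixed point $\varphi_\theta$ is within $O(\theta)$ of $1$, and by uniqueness it is invariant at all times.

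We denote the resulting stationary law by $\mathrm P^{\theta M}$. On $[0,T]$ it has density $\varphi_\theta(X_0)Z_T$ with respect to $\mathrm P$. Its regression function satisfies, uniformly,
$$r^{\theta M}=r+\theta c_M+O(\theta^2),\qquad c_M(x)=\mathrm E[M_hf(X_h)\mid X_0=x],\tag{15}$$
and $c_M$ is bounded.

Take an orthonormal basis $(M^j)$ of $\mathscr M$ inside $\mathscr M_0$, and put
$$c_j=c_{M^j},\qquad\sigma^2=\sum_j\|c_j\|^2.$$
The $j$-th term is the efficiency bound of [5] for the one-parameter family with score $M^j$.

**Lemma 4.1.** *The integral $\Psi_x=\int_0^hp_s(x,\cdot)\bullet M^{u_s}\,ds$ converges in $L^2(\mu;\mathscr M)$, and $c_M(x)=\langle M,\Psi_x\rangle$ for $M\in\mathscr M_0$. Hence $\sigma^2=\int|\Psi_x|^2\mu(dx)<\infty$.*

*Proof.* By condition 3, $u_s$ belongs to the domain of $L$ for $s<h$, and it is continuous in $s$ for the graph norm. Since $|M^u|^2=-2\langle u,Lu\rangle\le\mathscr E(u)$, the map $s\mapsto M^{u_s}$ is continuous and bounded on $[0,h)$. The integrand is continuous on $(0,h)$, and by (2) it has norm at most $Cs^{-\nu/4}$. Thus the integral converges.

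For $s\le h-\varepsilon$ and $\tau\le\varepsilon/2$,
$$\|u_{s+\tau}(X_\tau)-u_s(X_0)-M^{u_s}_\tau\|_2\le\|u_{s+\tau}-u_s\|+\tau\|Lu_s\|\le C_\varepsilon\tau.\tag{16}$$
Both $M_s$ and $u_s(X_s)$ are martingales. On a regular grid of $[0,h]$ with mesh $\tau$, the function $c_M$ is therefore the sum of the conditional expectations of the products of their increments. Each term is $O(\tau)$ in $L^1(\mu)$.

Before time $h-\varepsilon$, (16) lets us replace the second increment by that of $M^{u_s}$, with an error $O(\tau^{3/2})$ per term. Letting $\tau\to0$ and then $\varepsilon\to0$, we get
$$c_M(x)=\int_0^hP_s\gamma(M,M^{u_s})(x)\,ds=\langle M,\Psi_x\rangle.$$
Parseval's identity concludes. □

**Example 4.1.** *Diffusions and jump processes*

The processes of Example 2.1 have a carré du champ. For the diffusions, with $d\le3$,
$$\sigma^2=\iint\Big|a(y)^{1/2}\int_0^hp_s(x,y)\nabla u_s(y)\,ds\Big|^2\mu(dx)\mu(dy).$$
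For a jump process with jump kernel $q(y,dz)$ and $\nu<4$,
$$\sigma^2=\iiint\Big(\int_0^hp_s(x,y)\,(u_s(z)-u_s(y))\,ds\Big)^2q(y,dz)\,\mu(dx)\mu(dy).$$

### 4.2. Limit in distribution

Let $U_j=c_j(X_0)$, and let the $V_j$ be independent standard normal variables, independent of $X_0$. Given $X_0=x$, the sum $\sum_jU_jV_j$ has law $\mathscr N(0,|\Psi_x|^2)$. Its distribution therefore does not depend on the basis.

**Proposition 4.1.** *Under Assumptions 2.1 and 4.1 with $\nu<4$, we have $TR_T(\hat f_T)\to\sigma^2$. Moreover, for every $M\in\mathscr M_0$, under $\mathrm P^{M/\sqrt T}$,*
$$\sqrt T\big(\hat f_T-r^{M/\sqrt T}(X_T)\big)\xrightarrow{d}\sum_jU_jV_j.$$

*Proof.* We first show that
$$\lim_{d\to\infty}\limsup_{T\to\infty}\Big\|\sqrt T(\hat f_T-r(X_T))-\sum_{j\le d}c_j(X_T)\frac{M^j_T}{\sqrt T}\Big\|_2=0.\tag{17}$$

Work under the product law and start from (13), in which all steps equal $\tau=h/n$. By (14), the terms with $s_{j-1}\notin[\varepsilon,h-\varepsilon]$ have total norm at most $C\varepsilon^{1-\beta}T^{-1/2}$ for large $T$. For the other terms write $s=s_{j-1}$. On this range the $p_s$ are uniformly bounded, and the $\Gamma(u_s)$ form a compact, hence uniformly integrable, subset of $L^1(\mu)$. We make three replacements in $G_j$, each with error $o(\tau T^{-1/2})$ in $L^2$, uniformly in $j$.

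First, replace the bracket in $G_j$ by $M^{u_s}_{t+\tau}-M^{u_s}_t$. By (8) and (16), the error is $O(\tau^{3/2}T^{-1/2})$.

Secondly, replace $e$ by $1$. We have
$$e(\omega')-1=\int\ell(\omega,\omega')\big(D(\omega)^{-1}-D(\omega')^{-1}\big)Q(d\omega).$$
Since $D(\omega)=\kappa_\omega(\lambda)$, part 3 of Lemma 2.1 with $g=\lambda$ shows that $e\to1$ in probability as $\delta\to0$. As $e$ is bounded, (8) and uniform integrability justify the replacement.

After these two steps, with $x=X_T$, the term $G_j$ has become
$$\frac{\tau}{kN\delta}\int\bar p_s(x,t)\,dM^{u_s}_t,\qquad \bar p_s(x,t)=\frac\delta\tau\sum_{t-\tau\le t'<t}p_s(x,X_{t'}),$$
where $t'$ runs over the sampling times. Let $\mathscr C$ be the union of the intervals $(a+\tau,a+\Lambda]$, where $a$ runs over the starting times of the blocks of folds $1,\dots,k$. Its length $|\mathscr C|$ is equivalent to $T$, and the rest of the support of $\bar p_s$ has length $o(T)$.

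For $t\in\mathscr C$, the quantity $\bar p_s(x,t)$ is an average of exactly $\tau/\delta$ terms. By (2) it differs from $p_s(x,X_t)$ by $O(\sqrt\tau)$ in $L^2$. Uniform integrability then allows the third replacement, by $(\tau/T)\int_{\mathscr C}p_s(x,X_t)dM_t^{u_s}$.

Summing over $j$ gives a Riemann sum for $\Psi_x$. Write $M(\mathscr C)$ for the total increment of $M$ over $\mathscr C$. Letting $\varepsilon\to0$, we obtain
$$\hat f_T-r(X_T)=T^{-1}\Psi_{X_T}(\mathscr C)+o(T^{-1/2})\quad\text{in }L^2.$$
By Lemma 4.1, $\Psi_{X_T}(\mathscr C)-\sum_{j\le d}c_j(X_T)M^j(\mathscr C)$ has second moment $|\mathscr C|\sum_{j>d}\|c_j\|^2$. We return to the true law. The $c_j$ are bounded and $\mathrm E(M^j_T-M^j(\mathscr C))^2=T-|\mathscr C|=o(T)$, so (17) follows.

The martingales $M^j$ have stationary ergodic increments and satisfy the central limit theorem. As in [5], we may stop them at $T-\sqrt T$ and use the mixing bound (1). This gives
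$$\big(c_j(X_T),\,M^j_T/\sqrt T\big)_{j\le d}\xrightarrow{d}(U_j,V_j)_{j\le d},\tag{18}$$
and shows that the second moment of the sum in (17) tends to $\sum_{j\le d}\|c_j\|^2$. Hence $TR_T(\hat f_T)\to\sigma^2$.

Now let $M\in\mathscr M_0$. Its jumps are bounded and $[M]_T/T\to|M|^2$ by the ergodic theorem. Expanding the stochastic exponential gives
$$\log\frac{d\mathrm P^{M/\sqrt T}}{d\mathrm P}=\frac{M_T}{\sqrt T}-\frac{|M|^2}2+o_{\mathrm P}(1).\tag{19}$$
Choose the basis so that $M=\sum_j\theta_jM^j$ is a finite sum. By Le Cam's first and third lemmas ([22], ch. 6), $\mathrm P^{M/\sqrt T}$ is contiguous to $\mathrm P$, and under it (18) holds with $V_j+\theta_j$ in place of $V_j$. By contiguity, the remainder in (17) is still negligible in probability. By (15), the change of regression function subtracts $\sum_j\theta_jc_j(X_T)+o(1)$, which cancels the shift. □

### 4.3. Asymptotic efficiency

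**Definition 4.1.** The local asymptotic risk of a family of predictors $(\tilde f_T)$ is
$$\mathscr R(\tilde f)=\sup_{b>0}\ \sup_{\substack{I\subset\mathscr M_0\\ I\text{ finite}}}\ \liminf_{T\to\infty}\ \max_{M\in I}\ \mathrm E^{M/\sqrt T}\Big[b\wedge T\big(\tilde f_T-r^{M/\sqrt T}(X_T)\big)^2\Big].$$
The family is *asymptotically efficient* if it minimizes $\mathscr R$.

This is the Hájek–Le Cam criterion (see [22], ch. 8) with a random target. The predictors need not be of plug-in form. The alternatives are stationary Markov processes, and are not required to satisfy Assumption 2.1.

**Proposition 4.2.** *Under Assumptions 2.1 and 4.1 with $\nu<4$, every family of predictors satisfies $\mathscr R(\tilde f)\ge\sigma^2$, and $\mathscr R(\hat f)=\sigma^2$. Thus $\hat f_T$ is asymptotically efficient.*

*Proof.* Proposition 4.1 gives $\mathscr R(\hat f)=\mathrm E(\sum_jU_jV_j)^2=\sigma^2$.

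For the lower bound, fix $d$ and a finitely supported prior $\pi$ on $\mathbb R^d$. Put $M_\theta=\sum_{j\le d}\theta_jM^j$. Let $L_T(\theta)$ be the likelihood ratio in (19) for $M_\theta$, and let
$$\Delta_T(\theta)=\sqrt T\,\big(r^{M_\theta/\sqrt T}-r\big)(X_T).$$
The Bayes risk of any predictor is at least
$$\mathrm E\min_{a\in\mathbb R}\int\big[b\wedge(a-\Delta_T(\theta))^2\big]L_T(\theta)\,\pi(d\theta).$$
The minimum is attained in the convex hull of the values $\Delta_T(\theta)$. These are bounded by (15), so the truncation has no effect when $b$ is large.

Write $U=(U_j)_{j\le d}$ and $V=(V_j)_{j\le d}$. By (15), (18), (19) and the portmanteau theorem, the lower limit of the last display is at least
$$\mathrm E\min_{a\in\mathbb R}\int(a-\theta\cdot U)^2\,e^{\theta\cdot V-|\theta|^2/2}\,\pi(d\theta).$$

Let $\pi$ tend weakly to $\mathscr N(0,vI_d)$. For fixed $U,V$, the coefficients of this quadratic polynomial in $a$ converge. By Fatou's lemma, $\mathscr R(\tilde f)$ is therefore at least the same expression with the Gaussian prior. That expression is the Bayes risk for estimating $\theta\cdot U$ from $U$ and an independent $\mathscr N(\theta,I_d)$ observation, namely
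$$\frac v{1+v}\sum_{j\le d}\|c_j\|^2.$$
Letting $v\to\infty$ and then $d\to\infty$ completes the proof. □
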